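# How Often the Consecutive-Gradient Condition Must Hold in a Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Deng, Chen and Wan observed numerically that, in a spectral PRP algorithm with a modified Wolfe-type line search, the inequalities $0<g_k^Tg_{k-1}\le 2\|g_k\|^2$ tend to hold in long runs and not in short ones. In this paper, a precise form of this observation is proved. Suppose that the level set is bounded, the objective is $C^2$, and its Hessian has spectrum in $[0,\Lambda]$ at the cluster points. Let $\kappa=\Lambda/(2\rho)$, where $\rho$ is the decrease parameter of the line search. In every run with $\|g_k\|^{1/k}\to1$, the inequalities hold on a positive fraction of the iterations, and the least possible fraction has exact order $1/(\kappa\ln\kappa)$ as $\kappa\to\infty$. If $\kappa>1$ and the left inequality fails for all large $k$, the convergence is R-linear with the sharp factor $\sqrt{(\kappa-1)/(\kappa+1)}$, even when the Hessian is singular. With only a Lipschitz gradient and a bounded level set, both conclusions are false.*

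**Keywords:** unconstrained optimization, spectral conjugate gradient, linear convergence, singular Hessian

**2010 Mathematics Subject Classification:** 90C30, 65K05

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method produces points $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Polak-Ribière-Polyak and Fletcher-Reeves parameters are

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

In [10], Wan, Yang and Wang take $d_0=-g_0$ and

$$d_k=-\theta_kg_k+\beta_k^{PRP}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{d_{k-1}^Tg_k\,g_k^Tg_{k-1}}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{1.2}$$

This direction coincides with the two-term PRP direction of Cheng [3]. The steplength is required to satisfy

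$$f(x_k)-f(x_{k+1})\ge\rho\alpha_k^2\|d_k\|^2,\qquad g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2. \tag{1.3}$$

**Algorithm 1.**

**Step 0** Fix $0<\rho<\sigma<1$ and $x_0\in R^n$. Put $k:=0$.

**Step 1** Stop if $g_k=0$. Otherwise form $d_k$ from (1.2).

**Step 2** Take any $\alpha_k>0$ which satisfies (1.3).

**Step 3** Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

By a *run* we mean an infinite sequence generated in this way. The convergence proof in [10] assumes that

$$0<g_k^Tg_{k-1}\le2\|g_k\|^2 \tag{1.4}$$

for every $k$. This is the same as $-\beta_k^{FR}\le\beta_k^{PRP}<\beta_k^{FR}$.

Deng, Chen and Wan [7] removed this assumption, and they also tested it on four problems. Their table records no occurrence of (1.4) for two problems solved in about a hundred iterations. It records occurrences near the end for two problems which need thousands. They conclude that (1.4) tends to hold when the number of iterations is large. This suggests the following question.

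*Must a slow run satisfy (1.4), and if so, how often?*

For steepest descent the answer is no. Take $f(x)=\frac12x^T\mathrm{diag}(\mu,\Lambda)x$ with $\Lambda\ge4\rho$, $0<\mu<\Lambda$ and $g_0=(1,1)$. Exact steps satisfy (1.3), all consecutive gradients are orthogonal, and the convergence factor $(\Lambda-\mu)/(\Lambda+\mu)$ is arbitrarily close to one. This is the classical zigzag [1].

We show that Algorithm 1 behaves differently when the Hessian is continuous and is positive semidefinite at the cluster points. Each late failure of (1.4) then shrinks the slope along the search direction by a factor which does not involve the smallest eigenvalue. Hence a slow run must satisfy (1.4) with positive frequency, and we determine the order of the least such frequency.

In earlier work, the bound $|\beta_k|\le\beta_k^{FR}$ serves as a sufficient condition for convergence [8, 10], and loss of orthogonality of consecutive gradients serves as a restart test [9]. The linear rates for PRP-type methods in [6, 11] assume strong convexity and deteriorate with its modulus. We know of no result which derives a rate from the failure of (1.4). Our starting point is the recurrence for $\|d_k\|^2/\|g_k\|^4$ used in [7, 10], in which we keep the negative term that [7] discards. Counting iterations by means of a potential follows the idea of Byrd and Nocedal [2]; see also Dai [5].

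Section 2 states the results, Section 3 proves them, and Section 4 contains some closing comments.

## 2 Main results

The first two assumptions are those of [7].

**Assumption 1.** The set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.** The gradient of $f$ is Lipschitz continuous on a neighborhood of $\Omega$.

**Assumption 3.** The function $f$ is $C^2$ near the set $X$ of cluster points of the run, and there is $\Lambda>0$ such that $0\preceq\nabla^2f(x)\preceq\Lambda I$ for all $x\in X$.

Under Assumption 1, Assumption 3 holds for every convex $C^2$ function. It also holds for every run converging to a local minimizer of a $C^2$ function. The Hessian may be singular.

An index $k\ge1$ is called *regular* if (1.4) holds. Let $V_N$ be the number of regular indices in $\{1,\dots,N\}$, and put

$$\kappa=\frac{\Lambda}{2\rho},\qquad a_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad \omega_k=\frac{d_k^Ty_k}{\|g_k\|^2}.$$

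The following facts are known.

**Lemma 2.1** ([7, 10]). *One has $g_k^Td_k=-\|g_k\|^2$ for all $k$. Under Assumptions 1 and 2, $\|s_k\|\to0$ and $\liminf\|g_k\|=0$.*

Thus $a_k\le\|g_k\|$ is the slope of descent along $d_k$, and an exact step has $\omega_k=1$. The next lemma contains all that we use from the line search.

**Lemma 2.2.** *Let Assumptions 1–3 hold and let $K>\kappa$. For all large $k$,*

$$\|s_k\|\le 2a_k/\rho,\qquad \|y_k\|^2\le Ka_k^2. \tag{2.1}$$

*If in addition $k+1$ is not regular, then*

$$\|y_k\|^2\le K\omega_k(2-\omega_k)a_k^2. \tag{2.2}$$

It follows that a failure of (1.4) contracts the slope.

**Lemma 2.3.** *Let Assumptions 1–3 hold and let $K>\kappa$. For all large $k$,*

$$\|g_k\|^2\le(1+K)a_k^2,\qquad a_{k+1}^2\le(4+4K)a_k^2. \tag{2.3}$$

*If in addition $k+1$ is not regular, then*

$$\frac{a_k^2}{a_{k+1}^2}\ge1+\frac{\|y_k\|^2}{K\|g_{k+1}\|^2}\ge1+\frac1K. \tag{2.4}$$

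These lemmas lead to the first theorem.

**Theorem 2.4.** *Let Assumptions 1–3 hold and let $K>\kappa$. There is a constant $C$, depending on $K$ and on the run, such that for all $N$,*

$$\|g_N\|^2\le C\,(1+1/K)^{-(N-V_N)}(4+4K)^{V_N}. \tag{2.5}$$

*If $f$ is a convex quadratic with $\nabla^2f\preceq\Lambda I$, one may take $K=\kappa$ and $C=(1+\kappa)\|g_0\|^2$.*

Define

$$\delta(\kappa)=\frac{\ln(1+1/\kappa)}{\ln(1+1/\kappa)+\ln(4+4\kappa)}.$$

Then $\delta(\kappa)\sim1/(\kappa\ln\kappa)$ as $\kappa\to\infty$.

**Corollary 2.5.** *Let Assumptions 1–3 hold.*

*(i) If $\|g_k\|^{1/k}\to1$, then $\liminf V_N/N\ge\delta(\kappa)$.*

*(ii) If $\limsup V_N/N<\delta(\kappa)$, then $x_k$ converges R-linearly to a stationary point.*

*(iii) If $V_N/N\to0$, then $\limsup\|g_k\|^{1/k}\le\sqrt{\kappa/(\kappa+1)}$.*

The order of $\delta(\kappa)$, including the logarithm, cannot be improved, even for a convex polynomial in three variables.

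**Theorem 2.6.** *There are absolute constants $\kappa_0$ and $C_0$ with the following property. Let $0<\rho<\sigma<1$ and $\kappa=\Lambda/(2\rho)\ge\kappa_0$, and let*

$$f(u,w)=\frac\Lambda4\Big(\frac14u^4+\frac12w^TAw\Big),\qquad u\in R,\quad w\in R^2,\quad A=\mathrm{diag}(1,4).$$

*Then some run converges to the origin, satisfies Assumptions 1–3, has $\|g_k\|\ge ck^{-3/2}$ for some $c>0$ and all $k\ge1$, and has*

$$\limsup_{N\to\infty}\frac{V_N}{N}\le\frac{C_0}{\kappa\ln\kappa}.$$

When it is the left inequality in (1.4) that fails, the worst-case rate can be found exactly.

**Theorem 2.7.** *Let Assumptions 1–3 hold with $\kappa>1$. If $g_k^Tg_{k-1}\le0$ for all large $k$, then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le r_*:=\sqrt{\frac{\Lambda-2\rho}{\Lambda+2\rho}}.$$

*For all $0<\rho<\sigma<1$ and $\Lambda>2\rho$, equality is attained by such a run on a $C^\infty$ function of two variables.*

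Finally, Assumption 3 cannot be dropped.

**Proposition 2.8.** *For all $0<\rho<\sigma<1$, there are a function on $R^2$ and a run satisfying Assumptions 1 and 2 such that $g_k^Tg_{k-1}=0$ for every $k\ge1$ and $k^2\|g_k\|\to1$.*

## 3 Proof of main results

We first rewrite the direction. Put $e_k=d_k/\|g_k\|^2$, so that

$$g_k^Te_k=-1,\qquad \|e_k\|=1/a_k,\qquad g_{k+1}^Te_k=\omega_k-1.$$

Put also

$$\gamma_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}=1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}.$$

Then (1.2) gives $\theta_{k+1}=1+\gamma_{k+1}(\omega_k-1)$ and

$$e_{k+1}=\gamma_{k+1}e_k-\theta_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+\gamma_{k+1}P_{k+1}e_k, \tag{3.1}$$

where $P_{k+1}$ is the orthogonal projection onto $g_{k+1}^\perp$.

If $k+1$ is not regular, then $|\gamma_{k+1}|\ge1$, and so $\|y_k\|\ge\|g_{k+1}\|$. Since $\|g_k\|\le\|g_{k+1}\|+\|y_k\|$, we get

$$\|y_k\|\ge\|g_{k+1}\|,\qquad \|y_k\|\ge\|g_k\|/2\ge a_k/2\qquad(k+1\text{ not regular}). \tag{3.2}$$

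**The proof of Lemma 2.2:**

Let $H_k$ be the Hessian at a point of $X$ nearest to $x_k$. We have $\mathrm{dist}(x_k,X)\to0$ and $s_k\to0$, and the Hessian is uniformly continuous near the compact set $X$. Therefore

$$y_k=H_ks_k+o(\|s_k\|),\qquad f(x_{k+1})-f(x_k)=-a_k\|s_k\|+\tfrac12s_k^TH_ks_k+o(\|s_k\|^2).$$

Put $q_k=s_k^TH_ks_k/\|s_k\|^2\in[0,\Lambda]$ and $\ell_k=\|s_k\|/a_k$. The first inequality in (1.3) gives $(q_k/2+\rho+o(1))\ell_k\le1$. Hence $\ell_k\le2/\rho$ for large $k$, and

$$2\rho\ell_k\le2-q_k\ell_k+o(1),\qquad \omega_k=q_k\ell_k+o(1).$$

Since $H_k^2\preceq\Lambda H_k$,

$$\frac{\|y_k\|^2}{a_k^2}\le\Lambda q_k\ell_k^2+o(1)\le\kappa\,\omega_k(2-\omega_k)+o(1). \tag{3.3}$$

As $\omega_k(2-\omega_k)\le1$, this proves (2.1).

If $k+1$ is not regular, the left side of (3.3) is at least $1/4$ by (3.2). For large $k$ the error term is then at most $1-\kappa/K$ times the left side, and (2.2) follows. □

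**The proof of Lemma 2.3:**

By (3.1),

$$\frac1{a_{k+1}^2}=\frac1{\|g_{k+1}\|^2}+\gamma_{k+1}^2\left(\frac1{a_k^2}-\frac{(\omega_k-1)^2}{\|g_{k+1}\|^2}\right), \tag{3.4}$$

and the bracket equals $\|P_{k+1}e_k\|^2\ge0$. Since $\gamma_{k+1}^2\|g_{k+1}\|^2\le\|y_k\|^2$, we obtain

$$\|g_{k+1}\|^2/a_{k+1}^2\le1+\|y_k\|^2/a_k^2\le1+K.$$

Consequently $a_{k+1}\le\|g_k\|+\|y_k\|\le2\sqrt{1+K}\,a_k$ for large $k$. This proves (2.3).

If $k+1$ is not regular, then $\gamma_{k+1}^2\ge1$, and (3.4) yields

$$\frac1{a_{k+1}^2}\ge\frac1{a_k^2}+\frac{\omega_k(2-\omega_k)}{\|g_{k+1}\|^2}.$$

Multiplying by $a_k^2$ and using (2.2) and (3.2), we get (2.4). □

**The proof of Theorem 2.4 and Corollary 2.5:**

Apply (2.4) at the indices which are not regular and the second inequality of (2.3) at the others. Multiply these bounds and use $\|g_N\|^2\le(1+K)a_N^2$. This gives (2.5).

For a convex quadratic, all error terms in the proof of Lemma 2.2 vanish. Both lemmas then hold with $K=\kappa$ for all $k\ge0$, and $a_0=\|g_0\|$. This gives the stated constant.

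For the corollary, take logarithms in (2.5), divide by $N$, and let first $N\to\infty$ and then $K\downarrow\kappa$. This proves (i) and (iii), and shows in case (ii) that $g_k\to0$ R-linearly. Since $\|s_k\|\le2\|g_k\|/\rho$ for large $k$, the iterates converge R-linearly too. □

**The proof of Theorem 2.6:**

Multiplying $f$, $\rho$ and $\sigma$ by one positive constant does not change the possible iterates. So we may take $\Lambda=4$ and $\rho=2/\kappa$. All our steps will have $g_{k+1}^Td_k>0$, so the second condition in (1.3) will be automatic.

We construct long cycles for the model function

$$F(u,w)=u+\tfrac12w^TAw$$

and then transfer them to $f$. In a cycle, the gradient norm first grows and then decays very slowly, and (1.4) fails throughout both stages. Four further steps reset the direction. Primes denote quantities after one step.

*The model.* Write $g=(1,z)$, $G=\|g\|^2$ and $e=d/G=(-m,p)$, where $z,p\in R^2$ and $m=1+z^Tp$. We call $(z,p)$ the *state*. By (3.1), the step $x'=x+\tau e$ gives

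$$\begin{aligned}
&z'=z+\tau Ap,\qquad \omega=\tau p^TAp,\qquad \gamma=\tau z'^TAp/G',\qquad\theta=1+\gamma(\omega-1),\\
&p'=\gamma p-\theta z'/G',\qquad m'=\gamma m+\theta/G'.
\end{aligned} \tag{3.5}$$

The decrease of $F$ is $\tau(1-\omega/2)$. Thus (1.3) holds strictly if

$$\omega>1,\qquad 1-\omega/2>\rho\tau(m^2+\|p\|^2). \tag{3.6}$$

The quantity $E=\frac12z^TA^{-1}z$ satisfies

$$E'=E+\tau(m-1+\omega/2). \tag{3.7}$$

The *shape* of a state is $(z/\|z\|,t,m,\varepsilon)$, where $t=\det(z,p)$ and $\varepsilon=\|z\|^{-2}$. As long as $z'\ne0$, the new shape, $\omega$, $\gamma$ and $\|z'\|/\|z\|$ are smooth functions of the old shape and of $\tau/\|z\|^2$. This remains true at $\varepsilon=0$.

Setting $m=\varepsilon=0$ gives the *planar system*. It is the recursion for $z'$ and $p'$ in (3.5) with $G=\|z\|^2$ and $z^Tp=-1$, where $(z,p)$ is identified with $(\lambda z,p/\lambda)$ for $\lambda>0$. Both systems are invariant under sign changes of the two coordinates.

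*Orthogonal steps.* The step $\tau^\perp=-G/(z^TAp)$ makes $g'^Tg=0$. Let $W$ be the value of $\omega$ for this step, and put $b=1-W/2$. The step $\tau=(1+\eta)\tau^\perp$, with $\eta\ge0$, has

$$g'^Tg=-\eta G,\qquad \omega=(1+\eta)W,\qquad\gamma=1+\eta G/G'.$$

Suppose that a step $\tau$ is followed by the orthogonal step $\tau'$, which leads to the gradient $g''$. From (3.1) we get $e'^Ty=\gamma\omega-\theta\gamma=\gamma(1-\gamma)(\omega-1)$. By the symmetry of $A$, we have $g''^Te=\omega-1+(\tau'/\tau)e'^Ty$. Since $W'-1=g''^Te'=\gamma g''^Te$, it follows that

$$W'-1=\gamma(\omega-1)\big(1-\gamma(\gamma-1)\tau'/\tau\big). \tag{3.8}$$

In particular, orthogonal steps preserve $W$.

In the planar system, if $z$ lies on a diagonal, direct substitution gives

$$W-2=\frac{5(t^2-1)}{5\pm3t}, \tag{3.9}$$

with the sign depending on the diagonal. We call the eight planar shapes with $z$ on a diagonal and $t=\pm1$ *corners*. At a corner, $p$ is parallel to the first axis (type 1) or to the second axis (type 2).

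The orthogonal step at a corner has $\omega=2$. It reverses one coordinate of $z$ and leads to a corner of the other type. These steps trace a four-periodic billiard orbit in an ellipse (cf. [4]). At a corner,

$$E=\tfrac5{16}\|z\|^2,\qquad \|p\|^2=2/\|z\|^2,\qquad \tau^\perp=\|z\|^2\ \text{(type 1)},\qquad\tau^\perp=\|z\|^2/4\ \text{(type 2)}.$$

At a corner of type 2, (3.8) gives $W'-1=(1+\eta)(1+2\eta)(1-4\eta)+O(\eta^2)$, that is, $b'=\eta/2+O(\eta^2)$.

Let $\phi$ be the signed angle from the nearest diagonal to $z$. By (3.9), $(\phi,b,m,\varepsilon)$ are local coordinates near each corner. We can therefore fix a small neighborhood $U$ of the corners in which, for all sufficiently small $\eta\ge0$,

$$\begin{aligned}
&E/2\le\tau\le4E,\qquad E/2\le E'\le2E,\qquad\|p\|^2\le1/E,\\
&1\le\gamma\le1+2\eta,\qquad 1/(2E)\le m'-\gamma m\le1/E,\\
&b'=b\ \text{ if }\eta=0,\qquad \eta/4\le b'-b\le\eta\ \text{ near corners of type 2},\\
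&|\phi'-\phi|=O(\eta+1/E).
\end{aligned} \tag{3.10}$$

The last estimate follows from $z^Tz'=-1-\eta G$.

For small $h>0$, let $S_h$ be the compact set of states near a corner of type 1 for which

$$|\phi|,\ |b|,\ |m|\le h^{2/3},\qquad \tfrac14h^{-4}\le E\le2h^{-4}.$$

**Claim.** *There is an absolute constant $c_0>0$ such that the following holds for all small $h$, with $\rho=c_0h^3$. From every state of $S_h$, some finite sequence of at least $\frac1{20}h^{-3}\ln(1/h)$ steps satisfying (3.6) leads to the interior of $S_h$. Its second step gives $d=-g$, and all its steps after the fourth have $g'^Tg<0$.*

The steps chosen in Stages 1–3 do not depend on $\rho$, and the implied constants there are absolute.

*Stage 1: four resetting steps.* We begin in the planar system at $z=(1,1)$, $p=(-1,0)$, with a small parameter $\xi>0$.

(a) Take $\omega=1+\xi$. By (3.5), $z'=(-\xi,1)$ and

$$p'=-\frac{(\mu,1)}{1-\xi\mu},\qquad \mu=\frac{\xi^2(1-\xi)}{1+2\xi^2+\xi^3}>0.$$

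(b) Take the step with $z'^TAp=0$. Then $\gamma=0$, so $d'=-g'$, and $z'$ is a positive multiple of $(-4,\mu)$. This step has

$$\omega=\frac{(4-\xi\mu)(4+\mu^2)}{(16+\mu^2)(1-\xi\mu)}=1+\frac{3\mu^2+12\xi\mu}{(16+\mu^2)(1-\xi\mu)},$$

which lies in $(1,2)$ for small $\xi$.

(c) After a sign change and a scaling, $z=(1,\zeta_0)$ with $\zeta_0=\mu/4$, and $d=-z$. For $\zeta\in J=[0.04,0.06]$, take $\alpha=1+c$ with $c=3\zeta_0/(\zeta-4\zeta_0)$. Then

$$z'=-c(1,\zeta),\qquad\omega=(1+c)\frac{1+4\zeta_0^2}{1+\zeta_0^2}\in(1,2),\qquad\beta^{PRP}=c\,(1+O(\zeta_0)).$$

With $P$ the projection onto $z'^\perp$, (3.1) gives

$$d'/c=(1,\zeta)-P(1,0)+O(\zeta_0)=\frac{(1,\,2\zeta+\zeta^3)}{1+\zeta^2}+O(\zeta_0).$$

After sign changes and a scaling, the new state is

$$z=(1,\zeta),\qquad p=-\frac{(1,r)}{1+\zeta r},\qquad r=2\zeta+\zeta^3+O(\zeta_0).$$

(d) Take the step which makes the two coordinates of $z'$ equal. With $Y=(1-\zeta)/(1-4r)$, we get $z'=(1-Y)(1,1)$ and

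$$\omega=\frac{Y(1+4r^2)}{1+\zeta r},\qquad\gamma=\frac{Y(1+4r)}{2(Y-1)},\qquad|t'|=\gamma|\det(z',p)|=\frac{Y(1+4r)(1-r)}{2(1+\zeta r)}.$$

For $r=2\zeta+\zeta^3$ and $\zeta\in J$, these formulas give

$$1.41<Y<1.82,\qquad 1.4<\omega<1.93,\qquad |t'|<1.2.$$

They also give $|t'|<0.86$ at $\zeta=0.04$ and $|t'|>1.17$ at $\zeta=0.06$. Fix $\xi$ so small that all the strict inequalities above hold, with the actual $r$, on $J$. By (3.9), the final value of $b$ is a continuous function of $\zeta\in J$ which changes sign.

Now start the model from a state in $S_h$ and use the same four prescriptions, up to sign changes. These are: $\omega=1+\xi$; $\gamma=0$; $z'$ parallel to $(1,\zeta)$; and $z'$ on the diagonal. Each is a nondegenerate linear equation for $\tau$. As $h\to0$, the resulting shapes converge to the planar ones, uniformly in $\zeta$ and in the initial state.

By the intermediate value theorem, we can choose $\zeta$ so that the final value of $b$ is $h^2$. By (3.9), the final shape then approaches a corner as $h\to0$. Step (b) makes $m=1/G$, and steps (c) and (d) have positive bounded $\gamma$ and $\theta$. So at the end of this stage,

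$$\phi=0,\qquad b=h^2,\qquad 0<m=O(h^4),\qquad E\asymp h^{-4}.$$

In these four steps, $\omega$ stays in a fixed compact subset of $(1,2)$, while $\rho\tau(m^2+\|p\|^2)=O(c_0h^{1/3})$. Hence (3.6) holds for small $h$.

In the next two stages we argue on any initial part of the trajectory on which the shape lies in $U$ and $m\le h^{2/3}$. We shall find that on such a part,

$$|\phi|+b+m=O(h),\qquad 1/E=O(h^4). \tag{3.11}$$

The next shape is then also within $O(h)$ of a corner. So, by induction, these two provisional conditions hold throughout.

*Stage 2: growth.* Take orthogonal steps until $E\ge h^{-5}$ for the first time. Then $b=h^2$ remains constant. With $v=m-b$, (3.7) and (3.10) give

$$E'=E+\tau v,\qquad 1/(2E)\le v'-v\le1/E.$$

While $v\le0$, the value $E$ does not increase. This period therefore lasts $O(h^{-2})$ steps, and each of them multiplies $E$ by at least $1-4h^2$. Thus $E\asymp h^{-4}$ during the period, and the first positive value of $v$ is $O(h^4)$.

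From one step later on, we have $v\ge1/(2E)$, because $v$ and $E$ both increase. Hence

$$v'^2-v^2\le\frac{2v}E+\frac1{E^2}\le\frac{4v}E\le16\Big(\frac1E-\frac1{E'}\Big).$$

So $v^2+16/E$ does not increase, and $m=O(h^2)$ throughout the stage. Since $v$ is positive and increasing, $E$ grows at least geometrically. The stage ends with $h^{-5}\le E\le2h^{-5}$.

*Stage 3: slow decay.* Put $\nu=h^3$ and $\Delta=b-m$. Use $\eta=\nu$ at states of type 2 with $\Delta<3\nu$, and use $\eta=0$ otherwise. Stop at the first state of type 1 with $E\le h^{-4}$.

In this stage $E\ge h^{-4}/4$, so

$$0<m'-m\le2\nu h^{2/3}+4h^4=o(\nu).$$

By (3.10), no step raises $\Delta$ by more than $\nu$ or lowers it by more than $o(\nu)$. Two consecutive steps, one of which has $\eta=\nu$, raise it by at least $\nu/5$.

Initially $\Delta<0$ and $|\Delta|=O(h^2)$. Hence $\Delta$ reaches $3\nu$ within $O(1/h)$ steps, during which $E$ changes by a factor $1+O(h)$. Afterwards $2\nu\le\Delta\le4\nu$. Since (3.7) reads $E'=E-\tau(\Delta-\eta(1-b))$, we then have

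$$1-16\nu\le E'/E\le1-\nu/2. \tag{3.12}$$

Thus the stage ends, with $E=(1+o(1))h^{-4}$, after at least $\frac1{20}h^{-3}\ln(1/h)$ steps.

It remains to verify (3.11) and (3.6). By (3.10), the sum of the values $\eta$ used so far is at most $4b\le4(m+4\nu)=o(1)$. The product of the corresponding factors $\gamma$ is therefore at most 2. Summing the increments of $m$ with the help of (3.12), and using $E\le3h^{-5}$, we obtain

$$m=O\Big(h^2+\frac1{\nu E}\Big)=O\Big(\frac1{\nu E}\Big). \tag{3.13}$$

This bound holds in Stage 2 as well. It follows that $m$, $b$ and $\sum\eta$ are $O(h)$. Over both stages, (3.10) gives $\sum1/E\le2m$, and so $|\phi|=O(h)$. This proves (3.11), and shows that the final state lies in the interior of $S_h$.

In both stages $\omega\ge2-2b>1$. By (3.10) and (3.13),

$$\rho\tau(m^2+\|p\|^2)\le4c_0\nu(Em^2+1)=O(c_0)\,(m+\nu).$$

On the other hand, $1-\omega/2\ge b-\nu$. Until $\Delta$ first reaches $3\nu$, we have $b-\nu\ge h^2/2$ and $m+\nu=O(h^2)$. Afterwards $b-\nu\ge m+\nu$. So (3.6) holds if $c_0$ is a sufficiently small absolute constant.

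Finally, replace every $\eta=0$ in this finite sequence by a sufficiently small positive value. By continuity, (3.6) persists and the final state remains interior. All steps after the fourth now have $g'^Tg<0$. The Claim is proved.

*Transfer to $f$.* For large $\kappa$, define $h$ by $c_0h^3=2/\kappa$, and keep it fixed. At a point with first coordinate $u>0$, we define the state of $(g,d)$ to be that of $(g/u^3,d/u^3)$. The rescaled function

$$u^{-6}\Big(f(u+u^3\tilde u,\,u^3\tilde w)-\frac{u^4}4\Big)=F(\tilde u,\tilde w)+\tfrac32u^2\tilde u^2+u^4\tilde u^3+\tfrac14u^6\tilde u^4$$

tends to $F$ in $C^1$ on bounded sets as $u\to0$. This rescaling preserves the steplengths $\alpha_k$ and the relations (1.2)–(1.4).

The inequalities in the Claim are strict and the final state is interior. Hence the steplengths found for one state of $S_h$ also work for $f$ at all nearby states, provided that $u$ is small. By compactness, finitely many sequences of steplengths serve for all states of $S_h$ and all $0<u\le u_0$, for some $u_0>0$. In such a cycle the first coordinate stays equal to $u(1+O(u^2))$, with a constant depending on $h$. We take $u_0$ so small that it stays positive.

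Let $(z,p)$ be the state after the second step of one of the model sequences; there $d=-g$. Take $x_0=(u,u^3A^{-1}z)$, with $u>0$ so small that the rest of this sequence works for $f$ and $f(x_0)<u_0^4/4$. Since $f$ decreases, the first coordinate remains below $u_0$. We can therefore append cycles indefinitely, and we obtain a run of Algorithm 1.

By Lemma 2.1 and the monotonicity of $f(x_k)$, this run converges to the origin. The Hessian there is $\mathrm{diag}(0,1,4)$. In each cycle $u^{-2}$ changes by $O(1)$, so $\|g_k\|\ge u_k^3\ge ck^{-3/2}$. Each cycle contains at most four regular indices. Hence

$$\limsup_{N\to\infty}\frac{V_N}N\le\frac{80h^3}{\ln(1/h)}\le\frac{C_0}{\kappa\ln\kappa}.\qquad\square$$

**The proof of Theorem 2.7:**

Fix $K>\kappa$, and put $R_k=\|g_k\|^2/\|g_{k+1}\|^2$ and $R=(K+1)/(K-1)$. For large $k$ we have $\|y_k\|^2\ge\|g_k\|^2+\|g_{k+1}\|^2$. By (2.4) and the weighted arithmetic-geometric mean inequality,

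$$\frac{a_k^2}{a_{k+1}^2}\ge1+\frac{1+R_k}K=\Big(1-\frac1K\Big)R+\frac{R_k}K\ge R^{1-1/K}R_k^{1/K}.$$

Thus $a_k^2\|g_k\|^{-2/K}=O(R^{-k(1-1/K)})$. Since $\|g_k\|^2\le(1+K)a_k^2$, this gives $\|g_k\|^2=O(R^{-k})$. Letting $K\downarrow\kappa$ proves the bound.

For sharpness, identify $R^2$ with the complex plane. If $g_k\perp g_{k-1}$ in the plane, then $P_kd_{k-1}=-g_{k-1}$, and (3.1) becomes

$$d_k=-g_k-\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,g_{k-1}. \tag{3.14}$$

Let $x_0=(1-i)/\Lambda$ and $f(x)=\frac\Lambda2|x|^2+\psi(x)$. Here $\psi$ is smooth and is supported in a small disc about $x_0$ lying outside $\{|x|\le1/\Lambda\}$. We choose it so that $\psi(x_0)=0$ and $g_0=-i/r_*$.

The steplength $\alpha_0=r_*/\Lambda$ gives $x_1=1/\Lambda$ and $g_1=1$. It satisfies (1.3), because $g_1^Td_0=0$ and the decrease is $\frac\Lambda2|s_0|^2$.

Take $\alpha_k=1/\Lambda$ for $k\ge1$. By (3.14) and induction, $d_k=(ir_*-1)g_k$ and $g_{k+1}=ir_*g_k$. Moreover $g_{k+1}^Td_k>0$ and

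$$f(x_k)-f(x_{k+1})=\frac{1-r_*^2}{2\Lambda}|g_k|^2=\rho\,\frac{1+r_*^2}{\Lambda^2}|g_k|^2=\rho|s_k|^2.$$

So this is a run with orthogonal consecutive gradients and $|g_k|=r_*^{k-1}$. □

**The proof of Proposition 2.8:**

We again use complex notation, and we number the iterates from a large multiple $k_0$ of 4. Prescribe $g_k=i^kk^{-2}$ and $d_{k_0}=-g_{k_0}$, and define $d_k$ by (3.14) for $k>k_0$. Then $g_{k+1}^Td_k\ge0$ and $|d_k|^2\le2k^{-4}$. For $k>k_0$,

$$d_k=(i-1)i^kk^{-2}+O(k^{-3}).$$

Let $\alpha_k=2,3,1,1$ for $k\equiv0,1,2,3\pmod 4$, respectively, and put $x_k=-\sum_{j\ge k}\alpha_jd_j$. Summing in blocks of four gives

$$x_k=v/k+O(k^{-2}),\qquad v=(1-i)(1+2i)/4.$$

We check that $|x_j-x_k|\ge k^{-2}$ for $j>k$. The last formula gives this when $j-k$ exceeds a large fixed number and $k_0$ is large. For bounded $j-k$, as $k_0\to\infty$,

$$x_j-x_k=(i-1)k^{-2}\big(Z_j-Z_k+o(1)\big).$$

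Here $Z_{k_0}=1-i$, the next four points are $2,\ 2+3i,\ 1+3i,\ 1+2i$, and $Z_{k+4}=Z_k+1+2i$ for $k>k_0$. These Gaussian integers are distinct. Indeed, $2\,\mathrm{Re}\,Z-\mathrm{Im}\,Z$ equals 3 at the first point and then repeats the values $4,1,-1,0$. The separation follows.

Let $\chi$ be smooth, equal to 1 near 0, and supported in $\{|x|<1/3\}$. Put $f_0(x)=18|x|^3/|v|^3$ and

$$f(x)=f_0(x)+\sum_{k\ge k_0}\chi\big(k^2(x-x_k)\big)\Big[18k^{-3}-f_0(x_k)+\big(g_k-\nabla f_0(x_k)\big)^T(x-x_k)\Big].$$

The summands have disjoint supports. We have $18k^{-3}-f_0(x_k)=O(k^{-4})$ and $g_k-\nabla f_0(x_k)=O(k^{-2})$. Hence their Hessians are uniformly bounded, and the series converges in $C^1$. So $f$ is coercive and has a locally Lipschitz gradient.

Finally, $\nabla f(x_k)=g_k$ and

$$f(x_k)-f(x_{k+1})=18\big(k^{-3}-(k+1)^{-3}\big)\ge18k^{-4}\ge\rho\alpha_k^2|d_k|^2.$$

The prescribed sequence is therefore a run with the required properties. □

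## 4 Final Remarks

Under Assumptions 1–3, the observation of [7] has a rigorous form: a run can be slower than every linear rate only if (1.4) holds on a fraction of the iterations of order at least $1/(\kappa\ln\kappa)$, and this order is attained. The results concern all steplengths permitted by (1.3). The examples use specially chosen ones, and a particular implementation may satisfy (1.4) much more often.

Three points are left open:

- the best constant in front of $1/(\kappa\ln\kappa)$;
- the exact worst-case factor when either inequality in (1.4) may be the one that fails, which for $\kappa>1$ lies between $\sqrt{(\kappa-1)/(\kappa+1)}$ and $\sqrt{\kappa/(\kappa+1)}$;
- the case of $C^2$ functions whose Hessian has a negative eigenvalue at a cluster point.
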